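# ONE STEP SUFFICES: A SHORTER CONVERGENCE PROOF FOR MANO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem for the Mano optimizer asserts that one iterate has a small gradient, yet its proof estimates every step of the run. We give a shorter proof that selects the iterate first. It takes the step at which the loss decreases least and integrates the gradient along that step. The argument uses no induction, auxiliary lemma, or averaged gradient bound. It recovers the theorem with its exact constants, allows any initialization, and needs the alignment hypothesis at the selected step only. Together with a standard momentum estimate, it also covers deterministic Mano with momentum and orientation rotation.

## 1 INTRODUCTION

The cost of training large language models (LLMs) has prompted interest in optimizers that use the matrix structure of the weights. Muon approximately orthogonalizes each update (Jordan et al., 2024). Mano uses a cheaper operation: from each row or column of the momentum, it removes the component parallel to the weights and normalizes the remainder (Gu & Xie, 2026; Anonymous, 2026).

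The main guarantee for Mano is Theorem 1 of Anonymous (2026). For the row-wise update without momentum or weight decay, it bounds the smallest gradient norm by $O(T^{-1/2})$ under an alignment hypothesis. The proof checks by induction that no row vanishes, applies an alignment lemma and the descent lemma at every iteration, sums to bound the average gradient norm, and then passes to the minimum.

In this paper, we choose a good iterate from the loss values before making any estimate, so that only one step has to be analyzed. This gives three contributions:

- We prove the theorem, with unchanged constants, in one chain of inequalities starting from the definition of smoothness. **The entire proof is Appendix A.1.**
- We identify an iterate that satisfies the bound. Alignment is needed only there, and the assumption of nonzero rows is removed.
- We show that the same choice of iterate handles momentum and orientation rotation, which Anonymous (2026) leave for future work.

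## 2 PRELIMINARIES

We equip $\mathbb{R}^{m\times n}$ with the Frobenius inner product. A differentiable function $f$ is *$L$-smooth* if $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$.

An orientation $k\in\{\mathrm{row},\mathrm{col}\}$ splits a matrix $A$ into blocks $A_i$, namely its rows or its columns. These have dimension $d_{\mathrm{row}}=n$ or $d_{\mathrm{col}}=m$. A hat denotes block normalization in the active orientation, and $V_k$ denotes tangent projection:

$$
\widehat A_i:=\begin{cases}A_i/\|A_i\|_2,&A_i\ne0,\\0,&A_i=0,\end{cases}
\qquad
\big(V_k(W)[A]\big)_i:=A_i-\langle A_i,\widehat W_i\rangle\widehat W_i. \tag{1}
$$

These definitions, including the rule for zero blocks, are those of Anonymous (2026, Section 3.1). In particular, both operations are defined for all matrices. *Simplified Mano* is the row-oriented iteration

$$
G_t:=\nabla f(W_t),\qquad U_t:=V_{\mathrm{row}}(W_t)[G_t],\qquad W_{t+1}:=W_t-\eta\sqrt n\,\widehat U_t. \tag{2}
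$$

## 3 METHODOLOGY

In this section, we describe the choice of iterate and state the guarantees that follow from it.

### 3.1 The Least-Decrease Step

For a run $W_0,\dots,W_{T+1}$, a **least-decrease step** is any index

$$
\tau\in\operatorname*{arg\,min}_{0\le t\le T}\ \big(f(W_t)-f(W_{t+1})\big). \tag{3}
$$

The decrease may be negative, since the loss need not be monotone. A lower bound on $f$ forces this step to make little progress, whereas a short step aligned with a large gradient must make substantial progress. The proof compares these two statements.

### 3.2 Theoretical Analysis

**Convergence Analysis.** We begin with the simplified update.

**Theorem 1** (Convergence at the Least-Decrease Step)**.** *Suppose $f:\mathbb{R}^{m\times n}\to\mathbb{R}$ is $L$-smooth and $f\ge f_{\inf}$. Fix an integer $T\ge0$ and $C>0$, and run Equation 2 from any $W_0$ with $\eta=C/\sqrt{T+1}$. If a least-decrease step $\tau$ satisfies*

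$$
\sum_i\|U_{\tau,i}\|_2\ge\gamma\|G_\tau\|_F \tag{4}
$$

*with $\gamma>0$, then*

$$
\min_{0\le t\le T}\|\nabla f(W_t)\|_F\le\|G_\tau\|_F\le\frac1{\sqrt{T+1}}\left(\frac{f(W_0)-f_{\inf}}{\gamma C\sqrt n}+\frac{LCm\sqrt n}{2\gamma}\right). \tag{5}
$$

Theorem 1 of Anonymous (2026) is the same bound on the minimum under additional hypotheses: $W_0$ has no zero row, $\gamma\le1$, and Equation 4 holds at every index from $0$ to $T$. It is therefore a special case. The proof is in Appendix A.1.

**Momentum and Orientation Rotation.** Equation 3 does not refer to the update rule, so we can apply it to other versions of Mano. For $\mu\in[0,1)$, $M_{-1}=0$, and any sequence of orientations $k_t$, consider

$$
M_t:=\mu M_{t-1}+G_t,\qquad D_t:=V_{k_t}(W_t)[M_t],\qquad W_{t+1}:=W_t-\eta\sqrt{d_{k_t}}\,\widehat D_t. \tag{6}
$$

With alternating orientations, this is the Mano algorithm with a constant learning rate and no weight decay. Its rescaling factor is absorbed into $\eta$.

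**Theorem 2** (Convergence with Momentum and Rotation)**.** *Take $f$, $T$, $C$, and $\eta$ as in Theorem 1, and run Equation 6 from any $W_0$. Suppose a least-decrease step $\tau$ satisfies Equation 4 for the blocks of $U_\tau:=V_{k_\tau}(W_\tau)[G_\tau]$. Then*

$$
\|G_\tau\|_F\le\frac1{\gamma\sqrt{d_{k_\tau}(T+1)}}\left(\frac{f(W_0)-f_{\inf}}C+\frac{1+3\mu}{1-\mu}\cdot\frac{LCmn}2\right). \tag{7}
$$

Rotation thus changes only the block dimension in the bound, and momentum multiplies the second term by $(1+3\mu)/(1-\mu)$. This extension is proved in Appendix A.2 and plays no part in the proof of Theorem 1.

## 4 COMPARISON OF PROOFS

The simplest earlier proof that we know is that of Anonymous (2026, Appendix C.1). Table 1 accounts for each of its components.

Table 1: Components of the earlier proof and their counterparts here.

| Component | Anonymous (2026) | Appendix A.1 |
|---|---|---|
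| Rows remain nonzero | Norm recurrence and induction | Not needed |
| Projection identity and alignment | Used at all $T+1$ steps | Used at one step |
| Smoothness | Descent lemma quoted at all $T+1$ steps | One integral, from the definition |
| Bound on the average gradient norm | Sum of the descent inequalities | Not needed |
| Choice of iterate | Smallest gradient, chosen last | Smallest loss decrease, chosen first |

The induction can be omitted because the projection identity also holds at a zero row. The averaged bound can be omitted because the iterate has already been chosen. Our proof uses no property of the other $T$ updates, so Equation 5 would remain valid if those updates were arbitrary.

## 5 RELATED WORK

**Row-normalized and manifold optimizers.** The theorem considered here, its alignment hypothesis, and the projection identity that we reprove appear in Anonymous (2026). Gu & Xie (2026) state a different guarantee under a block-wise angle condition. The closest other result is the analysis of Nora (Yuan et al., 2026), which adapts that of RMNP (Deng et al., 2026) to row-wise tangent projection with momentum and noise. With momentum and noise set to zero, their Frobenius-smooth bound on the average of $\sum_i\|U_{t,i}\|_2$ implies the original theorem once alignment is assumed. Their bound also contains the momentum term of Theorem 2 for a fixed row orientation. Yang & Lai (2026) study steepest descent with iterates constrained to a manifold. These analyses accumulate descent inequalities over the whole run.

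**Normalized descent and complexity arguments.** The ideas we use are classical. Integrating a Lipschitz gradient along a segment is the usual proof of the descent lemma (Nesterov, 2004, Lemma 1.2.3). Selecting the least decrease is the pigeonhole form of the familiar argument that counts steps of sufficient decrease (see, e.g., Cartis et al., 2010). Balles et al. (2020) and Kovalev (2025) analyze normalized descent in general norms. Our treatment of momentum as a delayed gradient follows Cutkosky & Mehta (2020).

## 6 CONCLUSION

**Limitations.** The earlier proof is already elementary. Our simplification removes steps from it and retains its two local facts, the projection identity and the smoothness estimate. We do not derive its intermediate bound on the average gradient norm, which is not part of the theorem. Some alignment hypothesis remains necessary: for $f(W)=\frac12\|W\|_F^2$, the iterates never move. We do not treat stochastic gradients or weight decay.

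**Summary.** The convergence theorem for Mano follows from examining the step that lowers the loss least. This choice shortens the proof, preserves the constants, and locates a nearly stationary iterate from the loss values alone.

## A PROOF OF CONVERGENCE

### A.1 Simplified Mano

*Proof of Theorem 1.* Omit the subscript $\tau$ and put $h:=\eta\sqrt n$. By Equation 1, $G_i-U_i$ is orthogonal to $U_i$, so $\langle G,\widehat U\rangle=\sum_i\|U_i\|_2\ge\gamma\|G\|_F$. The $T+1$ loss decreases total at most $f(W_0)-f_{\inf}$, and the one at step $\tau$ is the least. Hence

$$
\begin{aligned}
\frac{f(W_0)-f_{\inf}}{T+1}
&\ge f(W)-f(W-h\widehat U)=\int_0^h\big\langle\nabla f(W-r\widehat U),\widehat U\big\rangle\,dr\\
&\ge\int_0^h\big(\langle G,\widehat U\rangle-Lr\|\widehat U\|_F^2\big)\,dr
\ \ge\ \gamma h\|G\|_F-\frac{Lmh^2}2,
\end{aligned} \tag{8}
$$

where the second line uses Cauchy–Schwarz, $L$-smoothness, and $\|\widehat U\|_F^2\le m$. Solving for $\|G\|_F$ and substituting $h=C\sqrt{n/(T+1)}$ gives Equation 5. □

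### A.2 Momentum and Orientation Rotation

*Proof of Theorem 2.* Again omit the subscript $\tau$. Put $h:=\eta\sqrt{d_k}$, and let $b:=mn/d_k$ be the number of blocks. In either orientation, every step has Frobenius length at most $\delta:=\eta\sqrt{mn}=h\sqrt b$.

We first compare the momentum with the gradient. Let $S:=\sum_{j=0}^\tau\mu^j$ and $E:=M/S-G$. Since $M=\sum_{j=0}^\tau\mu^jG_{\tau-j}$ and $\|G_{\tau-j}-G\|_F\le Lj\delta$,

$$
\|E\|_F\le\frac{L\delta}S\sum_{j=1}^\tau j\mu^j
=\frac{L\delta}S\sum_{\ell=1}^\tau\sum_{j=\ell}^\tau\mu^j
\le L\delta\sum_{\ell=1}^\tau\mu^\ell
\le\frac{L\delta\mu}{1-\mu}. \tag{9}
$$

Each block $\widehat U_i$ is orthogonal to $\widehat W_i$ and has norm at most one. Therefore

$$
\langle M,\widehat U\rangle=\langle D,\widehat U\rangle\le\sum_i\|D_i\|_2=\langle M,\widehat D\rangle .
$$

Substituting $M=S(G+E)$ and using $\langle G,\widehat U\rangle=\sum_i\|U_i\|_2\ge\gamma\|G\|_F$, we obtain

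$$
\langle G,\widehat D\rangle\ge\langle G,\widehat U\rangle-\langle E,\widehat D-\widehat U\rangle\ge\gamma\|G\|_F-2\sqrt b\,\|E\|_F. \tag{10}
$$

Now integrate along step $\tau$ as in Equation 8, with $\widehat D$ in place of $\widehat U$ and $\|\widehat D\|_F^2\le b$. Equations 9 and 10 give

$$
\frac{f(W_0)-f_{\inf}}{T+1}\ge h\langle G,\widehat D\rangle-\frac{L\delta^2}2\ge\gamma h\|G\|_F-\frac{1+3\mu}{1-\mu}\cdot\frac{L\delta^2}2.
$$

Substituting $h=C\sqrt{d_k/(T+1)}$ and $\delta^2=C^2mn/(T+1)$ proves Equation 7. □
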